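# A Short Proof of Probabilistic Completeness of C-CLF-CBF-RRT under a Parent Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits the probabilistic completeness theorem of Mestres, Nieto-Granda and Cortés for the motion planner `C-CLF-CBF-RRT`. Their proof takes for granted that a sample near one waypoint is attached to a vertex near the preceding waypoint. We give a short, self-contained proof under their hypotheses and conventions, with this premise replaced by a *parent condition* that is weaker when the waypoint neighborhoods are compact. The condition cannot be omitted: we show that the theorem as printed is false. No added condition is needed for radial Lyapunov functions, which covers the authors' fully actuated example and their double integrator started at rest. None is needed for general Lyapunov functions after a one-line change to the planner.

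## I. Introduction

The planner `C-CLF-CBF-RRT` [1] grows a rapidly exploring random tree (RRT). It keeps an edge only if a control Lyapunov function (CLF) for the endpoint is compatible with the control barrier functions (CBFs) of the obstacles. The main theorem about it [1, Proposition VI.4] says that, if a suitably robust path exists, the probability of missing the goal tends to zero. Our aim is to prove this as directly as possible.

*Literature Review.* Completeness proofs for RRTs usually advance the tree along a chain of sets. The idea goes back to the attraction sequences of LaValle and Kuffner [2], which include a requirement on the vertex selected for extension. It is carried out in [3], [4]. Kunz and Stilman [5] showed that a natural RRT variant is incomplete. More recently, Moncton and Frew [6] found that competing vertices invalidate a step in the standard analysis of Stable Sparse RRT.

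The only earlier argument we know for `C-CLF-CBF-RRT` is that of [1]. It characterizes compatibility through Farkas' lemma, partitions a Lyapunov sublevel set, estimates admissible gains on each part, and imports a binomial tail bound from [3]. We keep two of its ideas: the chain of neighborhoods, and the use of one controller at the obstacles and another away from them. Imposing compatibility only on the boundary of the safe set is also a known device, see, e.g., [7].

*Statement of Contributions.*

1. We prove completeness, with an exponential rate, under the hypotheses and conventions of [1] and the parent condition (P) of Section III. The proof consists of one identity, one convergent subsequence, and a union bound. It needs no Farkas' lemma, no gain estimates, and no result from [1] or [3]. It also justifies using a single number of compatibility rounds for the whole run, a point left open in [1], where the gains depend on the edge.
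2. We remove (P) for radial CLFs, and for arbitrary CLFs when the parent is chosen by its CLF value.
3. We do not prove the printed statement verbatim, because it is false. Our counterexample uses a single integrator, one circular obstacle, uniform sampling, and quadratic CLFs whose shape depends on the target.

*Notation.* We write $[M]=\{1,\dots,M\}$, $\mathcal B(x,r)$ for a closed Euclidean ball, and $d$ for Euclidean distance. For the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,$$
with $f,g$ locally Lipschitz, and for a $C^1$ function $\varphi$, we put $L_f\varphi=\nabla\varphi^Tf$, $L_g\varphi=\nabla\varphi^Tg$, and $\dot\varphi(x,u)=L_f\varphi(x)+L_g\varphi(x)u$.

## II. Preliminaries

### A. Lyapunov and Barrier Functions

A compact convex set $\mathcal R$ contains obstacles $\mathcal O_l=\{h_l<0\}$, $l\in[M]$. Each $h_l=\max_j h_{j,l}$ is a maximum of finitely many $C^1$ functions, and $\partial\mathcal O_l=\{h_l=0\}$, as in [1, Definition II.2]. The active indices are $\mathcal I_l(x)=\{j:h_{j,l}(x)=h_l(x)\}$. The safe set $\mathcal F=\mathcal R\setminus\bigcup_l\mathcal O_l$ is compact.

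A *CLF pair* $(V,W)$ for a point $y$ on a set $\Gamma$ consists of a $C^1$ function $V$ and a continuous function $W$ on $\mathbb R^n$. Both are positive definite about $y$, and at each $x\in\Gamma$ some input gives $\dot V(x,u)\le -W(x)$.

### B. The Planner

The tree starts at $x_{\rm init}$. Each of at most $k$ iterations does the following.

1. Draw an independent sample from a distribution $\mu$ on $\mathcal R$, and find the vertex $x_{\rm near}$ closest to it in Euclidean distance.
2. Move from $x_{\rm near}$ toward the sample by at most $\eta$ to get $x_{\rm new}$. If the sample is within distance $\eta$, then $x_{\rm new}$ is the sample.
3. If $x_{\rm new}\in\mathcal F$, obtain a pair $(V,W)$ for it from `FIND_CLF` and call `COMPATIBILITY`. If the call succeeds, attach $x_{\rm new}$ to $x_{\rm near}$.

The planner stops when a vertex lies in the goal ball $\mathcal X_{\rm goal}$. It *fails* if this has not happened after $k$ iterations.

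### C. The `COMPATIBILITY` Function

Let $\Theta=\{V\le V(x_{\rm near})\}$. The function seeks to certify compatibility on $\Theta\cap\mathcal F$. After a first attempt with user-supplied extended class $\mathcal K_\infty$ functions, it runs rounds $t=1,\dots,\tau$, and it succeeds as soon as one check passes. Round $t$ concerns the constraints
$$\dot h_{j,l}(x,u)\ge -a_{l,t}\,h_l(x),\qquad l\in[M],\ j\in\mathcal I_l(x),\tag{1a}$$
$$\dot V(x,u)\le-\sigma^tW(x),\tag{1b}$$
where $a_{l,t}=a_l\bar\sigma^t$, with fixed constants $a_l>0$ and $0<\sigma<1<\bar\sigma$.

The check is made in dual form. Round $t$ passes if, for every obstacle $\mathcal O_l$ whose closure meets $\Theta$,
$$\Phi:=-\sigma^tW(x)-L_fV(x)+\sum_{j\in\mathcal I_l(x)}\beta_j\big(L_fh_{j,l}(x)+a_{l,t}h_l(x)\big)\ge0$$
for all $x\in\Theta\cap\mathcal F$ and all $\beta_j\ge0$ satisfying
$$\sum_{j\in\mathcal I_l(x)}\beta_jL_gh_{j,l}(x)=L_gV(x).\tag{2}$$
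This is what the programs (6) and (7) of [1] decide when solved globally over $\Theta\cap\mathcal F$. The first looks for solutions of our equation (2), and the second minimizes $\Phi$ over them.

## III. Problem Statement

We collect the hypotheses of [1, Lemma VI.2 and Proposition VI.4], indexing each leg of the path by its endpoint.

There is a *CLF-CBF compatible path* $x_1=x_{\rm init},x_2,\dots,x_N\in\mathcal X_{\rm goal}$ in $\mathcal F$, with $N\ge2$. That is, for each $i\ge2$ there are a CLF pair $(V_i,W_i)$ for $x_i$ on a neighborhood of $\Gamma_i=\{V_i\le V_i(x_{i-1})\}$ and extended class $\mathcal K_\infty$ functions $\alpha_{i,l}$ such that
$$\dot V_i(x,u)\le-W_i(x),\qquad \dot h_{j,l}(x,u)\ge-\alpha_{i,l}(h_l(x))\quad(l\in[M],\ j\in\mathcal I_l(x))\tag{3}$$
is solvable at every $x\in\Gamma_i\cap\mathcal F$. For some $\delta>0$, $\mathcal B(x_i,\delta)\subset\mathcal F$ for all $i\geq 2$. Let $\mathcal Z$ consist of the points of $\mathcal F$ within distance $\delta/2$ of an obstacle.

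Put $\mathcal N_1=\{x_{\rm init}\}$. For each $i\ge2$ there are sets $\mathcal N_i\ni x_i$ and $\hat\Gamma_i\supset\Gamma_i$ such that the following hold for all $y\in\mathcal N_i$ and $v\in\mathcal N_{i-1}$.

- **(H1)** At $y$, `FIND_CLF` returns a pair $(V_y,W_y)$, and the programs in `COMPATIBILITY` are solved globally. A bounded controller $\hat u_y$ satisfies $\dot V_y(x,\hat u_y(x))\le-W_y(x)$ on $\hat\Gamma_i$.
- **(H2)** For some constant $\hat\alpha$, $\alpha_{i,l}(s)\le\hat\alpha s$ for all $s\ge0$. A bounded controller $u_i^*$, independent of $y$, satisfies (3) on $\hat\Gamma_i\cap\mathcal F$, and
$$\big|\dot V_y(x,u_i^*(x))-\dot V_i(x,u_i^*(x))\big|<W_i(x),\qquad x\in\mathcal Z\cap\hat\Gamma_i.\tag{4}$$
- **(H3)** $\{V_y\le V_y(v)\}\subset\hat\Gamma_i$.
- **(H4)** $p_i:=\mu(\mathcal N_i)>0$ and $\|y-v\|<\eta$.

*Conventions.* Throughout, we adopt three conventions on which [1] also relies. The controllers $u_i^*$ are continuous (see the standing Lipschitz assumption in [1, Remark IV.5 and Section V-A], and Remark IV.3 below). The neighborhoods satisfy $\mathcal N_i\subset\mathcal F$ and $\mathcal N_N\subset\mathcal X_{\rm goal}$. The neighborhoods and subroutines are measurable.

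Call the planner *probabilistically complete* if, for every sufficiently large $\tau$, its failure probability tends to zero as $k\to\infty$. The theorem in [1] asserts this under (H1)–(H4).

Its proof applies (H3) with $v=x_{\rm near}$. However, the tree may meet $\mathcal N_{i-1}$ while the vertex closest to $y$ lies elsewhere. We therefore make explicit what is required of the parent.

- **(P)** For each $i\ge2$ and $y\in\mathcal N_i$ there is a level $c_y$ with $\{V_y\le c_y\}\subset\hat\Gamma_i$, such that $V_y(x_{\rm near})\le c_y$ whenever $y$ is sampled while the tree meets $\mathcal N_{i-1}$.

## IV. Compatibility Verification

Completeness only requires the test to accept feasible edges, and this follows from an identity.

**Lemma IV.1** *(Feasible Rounds Pass).* If (1) is solvable at every $x\in\Theta\cap\mathcal F$, then round $t$ passes.

*Proof.* Let $x$ and $\beta\ge0$ satisfy (2), and let $u$ solve (1) at $x$. By (2), the terms in $u$ cancel in the following expression, so
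$$\Phi=\big(-\sigma^tW(x)-\dot V(x,u)\big)+\sum_{j\in\mathcal I_l(x)}\beta_j\big(\dot h_{j,l}(x,u)+a_{l,t}h_l(x)\big)\ge0.\qquad\blacksquare$$

We next show that some round is feasible.

**Lemma IV.2** *(Existence of a Feasible Round).* Assume (H1) and (H2). Let $i\ge2$, let $y\in\mathcal N_i$, and let $K\subset\hat\Gamma_i\cap\mathcal F$ be compact. For some $t\ge1$, the constraints (1) with $(V,W)=(V_y,W_y)$ are solvable at every point of $K$.

*Proof.* Otherwise, for each $t$ choose $z_t\in K$ at which round $t$ has no solution. Pass to a subsequence with $z_t\to z\in K$.

Suppose $h_l(z)>0$ for all $l$. The input $\hat u_y(z_t)$ satisfies (1b) at $z_t$. It also satisfies (1a) for large $t$, because the left sides stay bounded and the right sides tend to $-\infty$.

Suppose instead that $h_l(z)=0$ for some $l$, so that $z\in\mathcal Z$. The input $u_i^*(z_t)$ satisfies (1a) at $z_t$ once all the gains exceed $\hat\alpha$. It also satisfies (1b) for large $t$, because the right side tends to $0$ while, by (4) and (3), the left side tends to
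$$\dot V_y(z,u_i^*(z))<\dot V_i(z,u_i^*(z))+W_i(z)\le0.$$

Both cases contradict the choice of $z_t$. $\blacksquare$

**Remark IV.3** *(Discontinuous Controllers).* Continuity of $u_i^*$ enters only in the second case. It is unnecessary if, at each such $z$, some $w$ satisfies $L_gh_{j,l}(z)w>0$ whenever $h_l(z)=0$ and $j\in\mathcal I_l(z)$. Indeed, for small $\varepsilon>0$, the constant input $u_i^*(z)+\varepsilon w$ makes these $\dot h_{j,l}$ positive and $\dot V_y$ negative at $z$. It then solves (1) at $z_t$ for large $t$, since eventually $\mathcal I_l(z_t)\subset\mathcal I_l(z)$. Such a $w$ exists for smooth obstacles with disjoint closures, under the assumption $L_gh_l\ne0$ of [1]. •

## V. Analysis of `C-CLF-CBF-RRT`

### A. Probabilistic Completeness

**Proposition V.1** *(Completeness under the Parent Condition).* Assume (H1)–(H4) and (P), and let $0<p<\min_{i\ge2}p_i$. There is a $\tau^*$, independent of the functions used in the first attempt, such that for all $\tau\ge\tau^*$ and $k\ge N$,
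$$\Pr[\text{failure}]\le\binom{k}{N-2}(1-p)^{k-N+2}.$$
In particular, the planner is probabilistically complete.

*Proof.* For $i\ge2$ and $y\in\mathcal N_i$, let $t_i(y)$ be the round that Lemma IV.2 gives for $K=\mathcal F\cap\{V_y\le c_y\}$. The sets $G_i^\tau=\{y\in\mathcal N_i:t_i(y)\le\tau\}$ increase to $\mathcal N_i$ as $\tau\to\infty$. Outer $\mu$-measure is continuous along increasing unions. Hence there is a $\tau^*$ for which every $G_i^{\tau^*}$ has outer measure greater than $p$. Fix $\tau\ge\tau^*$.

Define the *rank* of the tree as the largest $i$ such that it meets $\mathcal N_i$. Suppose the rank is $i-1<N$ and a point $y\in G_i^\tau$ is sampled. By (H4), some vertex is within distance $\eta$ of $y$, so $x_{\rm new}=y\in\mathcal F$. By (P), $\Theta\subset\{V_y\le c_y\}$. Round $t_i(y)$ therefore passes by Lemma IV.1, and the rank rises. Thus the set of samples that raise the rank contains $G_i^\tau$ and has probability at least $p$.

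Call an iteration *idle* if it is executed and leaves the rank unchanged and below $N$. Given any past, an iteration is idle with probability at most $1-p$. In a failed run the rank rises at most $N-2$ times, so some $k-N+2$ iterations are all idle. A union bound over the choice of these iterations gives the result. $\blacksquare$

The next result identifies cases in which (P) need not be assumed. Case (a) is the premise of the argument in [1], for compact neighborhoods. The rule in (c) is in the spirit of selecting vertices by cost-to-go [8].

**Corollary V.2** *(Removing the Parent Condition).* Under (H1)–(H4), the planner is probabilistically complete in each of the following cases.

- (a) The sets $\mathcal N_i$ are compact, and $x_{\rm near}\in\mathcal N_{i-1}$ whenever the sample lies in $\mathcal N_i$ and the tree meets $\mathcal N_{i-1}$.
- (b) On some convex set $S$ containing $x_{\rm init}$ and all samples, each $V_y$ in (H1) is a nondecreasing function of $\|x-y\|$.
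- (c) The planner is modified so that, after `FIND_CLF`, it replaces $x_{\rm near}$ by a minimizer of $V$ among the vertices in $\mathcal B(x_{\rm new},\eta)$.

*Proof.* In cases (b) and (c), use inner regularity of $\mu$ to shrink each $\mathcal N_i$, $i\ge2$, to a compact set of positive measure containing $x_i$. This preserves (H1)–(H4). In all three cases put $c_y=\max_{\mathcal N_{i-1}}V_y$, so that $\{V_y\le c_y\}\subset\hat\Gamma_i$ by (H3).

Let $y\in\mathcal N_i$ be sampled while the tree has a vertex $v\in\mathcal N_{i-1}$. In (a), $V_y(x_{\rm near})\le c_y$ directly. In (b), all vertices lie in $S$ and $\|x_{\rm near}-y\|\le\|v-y\|$, so $V_y(x_{\rm near})\le V_y(v)\le c_y$. In (c), the same bound holds because $v$ is a candidate in the minimization.

Hence (P) holds and Proposition V.1 applies. Its proof is unaffected by the change in (c), which leaves $x_{\rm new}$ as it was. $\blacksquare$

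**Remark V.3** *(Specific Classes of Systems).* Two classes are discussed in [1, Remarks VI.3 and VI.5]. Fully actuated systems use $V_y(x)=\frac12\|x-y\|^2$, so (b) holds with $S=\mathbb R^n$. The double integrator samples states of zero velocity and uses $\|x-x_f\|^2+\|v\|^2+(x-x_f)^Tv$, where $v$ is the velocity. If it starts at rest, (b) holds with $S=\{v=0\}$. Also, (P) holds for any system when every $\hat\Gamma_i$ is $\mathbb R^n$, with $c_y=\max_{\mathcal R}V_y$. •

### B. Failure without the Parent Condition

The following example plays no part in the proof above. It shows that (P) cannot be deleted from Proposition V.1.

**Proposition V.4** *(Counterexample to the Printed Statement).* There is an instance with uniform sampling that satisfies (H1)–(H4) and the conventions of Section III, and in which the planner fails with probability at least $\pi/6400$ for all $k$ and $\tau$.

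*Proof.* **The instance.** Take $\dot x=u$ on $\mathcal R=[-40,40]^2$, with one obstacle given by $h(x)=\|x\|^2-1$. Let $x_{\rm init}=(30,0)$, $q=(20,0)$, and $\mathcal X_{\rm goal}=\mathcal B(q,1)$. Take $\eta=120$, so that $x_{\rm new}$ is always the sample, and solve all programs globally.

For $y\in\mathcal F$, let $\ell_y$ be the line through $0$ and $y$. Let `FIND_CLF` return
$$V_y(x)=W_y(x)=\|x-y\|^2+\lambda_y\,d(x,\ell_y)^2,$$
with $\lambda_y\ge0$ chosen below. This is a positive definite quadratic form in $x-y$, so $\hat u_y(x)=y-x$ gives $\dot V_y=-2V_y$ on all of $\mathbb R^2$.

At $z=-y/\|y\|\in\mathcal F$ we have $h(z)=0$ and $\nabla V_y(z)=(1+\|y\|)\nabla h(z)$. Thus (2) holds with $\beta=1+\|y\|$, and $\Phi<0$ whatever the gains. Since $V_y(z)=(1+\|y\|)^2<60^2$,
$$\text{an edge from $v$ to $y$ is rejected whenever }\lambda_y\,d(v,\ell_y)^2\ge60^2.\tag{5}$$

Let $D=\{(r,s)\in\mathcal F:|r|\le6|s|\}$. This compact set is disjoint from $\mathcal X_{\rm goal}$, and from $\ell_y$ for every $y\in\mathcal F\setminus D$. Choose the weights as follows.

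- On $\mathcal X_{\rm goal}$, let $\lambda_y$ be a constant so large that $\lambda_y\,d(D,\ell_y)^2\ge60^2$ throughout. Such a constant exists by compactness.
- On $D$, and on the horizontal axis outside $\mathcal X_{\rm goal}$, let $\lambda_y=0$.
- Elsewhere, let $\lambda_y=60^2/d(D\cup\{x_{\rm init}\},\ell_y)^2$.

**The hypotheses.** Use the path $x_{\rm init},q$, with $V_2=W_2=V_q$, $u_2^*(x)=q-x$, $\hat\Gamma_2=\mathcal B(q,12)$, and $\delta=1$. Since $h\ge63$ on $\hat\Gamma_2$, the controller $u_2^*$ satisfies (3) there for a large linear gain. Condition (4) holds because $\mathcal Z\cap\hat\Gamma_2=\emptyset$. (It even holds on all of $\mathcal Z$ if $u_2^*$ is set to zero there.)

As $V_q(x_{\rm init})=10^2$, there is a small ball $\mathcal N_2\subset\mathcal X_{\rm goal}$ about $q$ on which $V_y(x_{\rm init})\le11^2$. For these $y$,
$$\{V_y\le V_y(x_{\rm init})\}\subset\mathcal B(y,11)\subset\hat\Gamma_2.$$
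This gives (H3). Conditions (H1) and (H4) hold by construction.

**The failure.** With probability $\pi/6400$, the first sample $b$ lies in $\mathcal B((20,5),1)\subset D$. Its set $\Theta$ is a ball about $b$ of radius less than $13$, and $\|b\|>19$. Hence $\Theta$ misses the closed obstacle and $b$ is accepted.

Almost surely, no later sample lies on the horizontal axis. We show by induction that all vertices then remain in $D\cup\{x_{\rm init}\}$. A safe sample outside $D\cup\mathcal X_{\rm goal}$ is rejected by (5). A sample $y\in\mathcal X_{\rm goal}$ satisfies $\|y-b\|\le7<9\le\|y-x_{\rm init}\|$, so its nearest vertex lies in $D$, and (5) rejects it too. The tree therefore never reaches the goal. $\blacksquare$

## VI. Conclusions

Under the hypotheses and conventions of [1] and the parent condition, completeness of `C-CLF-CBF-RRT` follows from three facts: feasible rounds pass, compactness provides a feasible round, and a failed run must be idle at all but boundedly many iterations. The parent condition cannot be omitted in general. It is unnecessary for radial CLFs, and for all CLFs when the parent is selected by its CLF value.
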